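# EXACT PENALTY FUNCTIONS, NORMALITY AND REACHABLE SETS FOR GENERIC CONTROL-AFFINE SYSTEMS WITH CONTROL CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Exact penalty methods for problems with bounded controls and terminal equality constraints rest on a constraint qualification that can seldom be checked. We show, for continuously differentiable data and relaxed controls, that the usual penalty is exact at almost every feasible target, unless some optimal control is singular and has two independent multipliers. We then exhibit an open dense set of smooth autonomous control-affine systems, in every dimension, with the following properties, given linear growth and any compact convex control set with interior. The reachable set from a point that is not a rest point has finite perimeter. The minimum time function is differentiable at almost every reachable point. The penalty is exact at almost every feasible target if the cost is terminal and the cost and constraint gradients are independent. For twice continuously differentiable data with a strongly convex running cost and independent constraint gradients, the constraint qualification holds at every optimal control, outside a closed null set of initial states and targets.

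## I. INTRODUCTION

We consider the problem P of minimizing a cost $g^0(u)$ subject to a control constraint $u(t)\in\Omega$ and a terminal constraint $g(u)=y$, where $y\in\mathbb R^m$ is called the target. Mayne and Polak [1] replace P by the problem $P_c$ of minimizing $g^0(u)+c|g(u)-y|$. To ensure that a finite $c$ suffices they impose a constraint qualification. At a feasible control it says that the linearized system can move $g$ in every direction without violating the control constraint. This necessarily fails for targets on the boundary of the reachable set, and it may fail for others. We ask whether the method is nevertheless sound for almost every target.

In nonlinear programming this question is settled by Sard's theorem [2]. That theorem is false in infinite dimensions [3], and for the endpoint maps of smooth control systems [4]. Nor can we reduce to finitely many switching times, since extremals with infinitely many switchings persist under perturbation of the system [5].

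Our approach uses optimality in place of Sard's theorem, and is most easily seen when $m=1$. Let $V(y)$ be the optimal cost. The penalty is exact wherever $V$ is differentiable. Suppose that the linearized constraint can be moved in just one direction. Then $g$ can be moved in that direction, at proportional cost, from all nearby controls. The contribution of these controls to $V$ is therefore monotone up to a linear term, and so is differentiable almost everywhere. Suppose next that the linearized constraint cannot be moved at all; we call such a control *singular*. If the cost can be reduced to first order, then $V$ has an infinite one-sided derivative, which can happen only on a null set. In the remaining case the control is singular and has a second multiplier. Theorem 1 shows, for any $m$, that this is the only obstruction.

Now let the system be $\dot x=f_0(x)+\sum_{i=1}^q u_if_i(x)$. Singularity imposes $q$ identities on the $q$ controls. A second multiplier imposes one more, because its Hamiltonian is constant. Neither $\Omega$ nor the terminal data appear in these $q+1$ identities, and for an open dense set of smooth systems they have no solution with nonconstant trajectory (Theorem 2). For these systems, assuming linear growth and taking any compact convex $\Omega$ with interior, we obtain the following.

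(a) The boundary of the reachable set from a point that is not a rest point lies in finitely many Lipschitz hypersurfaces. The minimum time function is differentiable at almost every reachable point (Theorem 3).

(b) For a terminal cost, with independent cost and constraint gradients, the penalty is exact and the minimum principle holds in normal form at almost every feasible target (Theorem 3).

(c) For $C^2$ data with a strongly convex running cost and independent constraint gradients, all optimal controls satisfy the qualification of [1], outside a closed null set of initial states and targets (Theorem 4).

(d) Suppose in (c) that the cost is smooth, the endpoint is fixed, $\Omega$ is a cube, and $f_1,\dots,f_q$ are everywhere independent. Then, for feasible data outside a closed null set, $V$ is smooth and the optimal control is unique and has finitely many smooth arcs (Theorem 5).

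The relation between exactness and one-sided bounds on $V$ is well known [6], [7]. Clarke [6] obtained such bounds almost everywhere for inequality constraints, for which $V$ is monotone from the outset, and our first step adapts his idea. For terminal equality constraints, Dolgopolik [8] proves exactness for linear systems with a target in the relative interior of the reachable set, and for nonlinear systems under controllability hypotheses.

The closest results on nonlinear systems concern unconstrained controls. Chitour, Jean and Trélat [9] show by transversality that singular trajectories of generic systems have corank one, and draw consequences for quadratic costs. Rifford [10] applies the theory of derivatives on lines to the minimizing Sard problem of sub-Riemannian geometry, an idea we use in Proposition 3. Barilari and Boarotto [11] prove smoothness of $V$ on an open dense set. With bounded controls, finite perimeter and differentiability almost everywhere have been obtained under nondegeneracy or interior sphere conditions [12], [13], and for linear and certain planar systems [14], [15]. We know of no earlier results of the form (a)–(d) for generic systems with bounded controls in arbitrary dimension.

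The problem is stated in §II. General systems are treated in §III, generic systems in §IV, and strongly convex costs in §V. A lemma that replaces measurable controls by smooth ones is proved in the Appendix.

## II. THE PROBLEM AND TWO LOCAL CONSTRUCTIONS

In this section we define the problem, classify controls by their linearized reachable cones, and show how directions in these cones can be followed exactly. The system is

$$\dot x(t)=f(x(t),u(t),t),\qquad x(0)=\xi\in\mathbb R^n,\qquad u(t)\in\Omega,\quad t\in[0,T], \tag{2.1}$$

and the cost and constraint functions are

$$g^0(u)\triangleq h^0(x(T))+\int_0^T\ell(x(t),u(t),t)\,dt,\qquad g(u)\triangleq h(x(T))\in\mathbb R^m. \tag{2.2}$$

We write $\hat g\triangleq(g^0,g)$, and $|\cdot|$ denotes the maximum norm. The following assumptions hold throughout.

**Assumption 1:** The functions $f,\ell,h^0,h$ are continuously differentiable. ¤

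**Assumption 2:** The ratio $|f(x,u,t)|/(1+|x|)$ is bounded on $\mathbb R^n\times\Omega\times[0,T]$. ¤

**Assumption 3:** The set $\Omega\subset\mathbb R^q$ is compact and convex, with nonempty interior. ¤

Let $G$ be the set of measurable controls. Let $\mathcal G\supset G$ be the set of relaxed controls, whose values are probability measures on $\Omega$. A function of $u$ is evaluated at such a measure by integration. Under convergence in the sense of control measures, $\mathcal G$ is a compact, metrizable, convex subset of a locally convex space [16]. Our two problems are

$$P:\quad V(y)\triangleq\min\{g^0(v)\mid g(v)=y,\ v\in\mathcal G\}, \tag{2.3}$$

$$P_c:\quad\min\{g^0(v)+c\gamma(v)\mid v\in\mathcal G\},\qquad\gamma(v)\triangleq|g(v)-y|. \tag{2.4}$$

The set of feasible targets is the compact set $R\triangleq g(\mathcal G)$. With $V=+\infty$ outside $R$, the function $V$ is lower semicontinuous. The penalty is *exact* at $y$ if P and $P_c$ have the same solutions for all large $c$. When $f$ is affine and $\ell$ is convex in $u$, a relaxed control can be replaced by its mean, so relaxation changes neither $R$ nor $V$.

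Let $H\triangleq\lambda\ell+\langle p,f\rangle$. Given $v\in\mathcal G$, its trajectory $x$, and $(\lambda,\psi)\in\mathbb R\times\mathbb R^m$, the adjoint $p$ is defined by

$$\dot p=-\nabla_xH(x,p,\lambda,v(t),t),\qquad p(T)=\lambda\nabla h^0(x(T))+h_x(x(T))^T\psi. \tag{2.5}$$

The next facts are the standard results on dependence of solutions on relaxed controls and parameters [16].

**Proposition 1:** The function $\hat g$ is continuous in $(\xi,v)$. It is differentiable in $\xi$, with jointly continuous derivative, and $\nabla_\xi(\lambda g^0+\langle\psi,g\rangle)=p(0)$. The right derivative $D\hat g(v,w)$ of $\alpha\mapsto\hat g(v+\alpha(w-v))$ at $0$ is continuous in $(\xi,v,w)$, is affine in $w$, and satisfies

$$\lambda Dg^0(v,w)+\langle\psi,Dg(v,w)\rangle=\int_0^T[H(x,p,\lambda,w(t),t)-H(x,p,\lambda,v(t),t)]\,dt. \tag{2.6}$$

If $v_a=v+\sum_ja_j(w_j-v)$, with $a_j\ge0$ and $\sum_j a_j\le1$, then $\hat g(v_a)$ is continuously differentiable in $a$, with partial derivatives $D\hat g(v_a,w_j)-D\hat g(v_a,v)$. ¤

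A *multiplier* of $v$ is a nonzero pair $(\lambda,\psi)$, $\lambda\ge0$, for which (2.6) is nonnegative for all $w\in\mathcal G$. Equivalently, $v(t)$ is concentrated on minimizers of $H$ for almost all $t$. The multiplier is *normal* if $\lambda>0$ and *abnormal* otherwise. Every optimal control has a multiplier [16].

Consider the convex cone

$$K(v)\triangleq\{\alpha Dg(v,w)\mid\alpha\ge0,\ w\in\mathcal G\}. \tag{2.7}$$

We say that $v$ is

* *regular* if $K(v)=\mathbb R^m$, that is, if $v$ has no abnormal multiplier;
* *singular* if $K(v)$ has empty interior;
* *degenerate* if it is singular and has two linearly independent multipliers.

By Proposition 1, regularity and nonsingularity are open conditions on $(\xi,v)$. Suppose $f$ is affine in $u$. Then regularity of a feasible control is Assumption 4 of [1] at that control, since a convex cone meets every open orthant only if it is $\mathbb R^m$. Nonsingularity asks only that the linearized constraint be onto when the control constraint is ignored.

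**Lemma 1:** Let $\bar v$ be nonsingular. There exist a neighborhood $N$ of $\bar v$, a convex cone $\Gamma\ni0$ with nonempty interior, a linear function $\sigma$ nonnegative on $\Gamma$, and $\rho>0$, with the following property. For all $v\in N$ and all $z\in\Gamma$ with $|z|\le\rho$, some $v'\in\mathcal G$ satisfies

$$g(v')=g(v)+z,\qquad g^0(v')\le g^0(v)+\sigma(z). \tag{2.8}$$

*Proof:* Choose $w_1,\dots,w_m$ so that the matrix $A$ with columns $Dg(\bar v,w_j)$ is invertible, and put $\Psi_v(a)\triangleq A^{-1}(g(v_a)-g(v))$. By Proposition 1 there are $N$, $\varepsilon>0$ and $L>0$ such that

$$|\Psi_v(a)-a|\le|a|/3,\qquad|g^0(v_a)-g^0(v)|\le L|a|$$

for $v\in N$ and $a\in[0,\varepsilon]^m$. Let

$$\Gamma\triangleq\{Ab\mid b\ge0,\ \max_jb_j\le2\min_jb_j\}.$$

If $z=Ab\in\Gamma$ and $|b|\le2\varepsilon/3$, the map $a\mapsto b+a-\Psi_v(a)$ sends $[0,3|b|/2]^m$ into itself. By Brouwer's theorem it has a fixed point $a$. Then $v'=v_a$ satisfies (2.8), with $\sigma(Ab)\triangleq\frac32L\sum_jb_j$. ¤

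**Lemma 2:** Suppose that $K(\bar v)$ contains a subspace $E$, and let $\pi$ be a linear projection of $\mathbb R^m$ onto $E$. There exist a neighborhood $N$ of $\bar v$, numbers $\rho,L>0$, and a continuous map $\chi:N\times\{z\in E\mid|z|\le\rho\}\to\mathcal G$ such that

$$\chi(v,0)=v,\qquad\pi g(\chi(v,z))=\pi g(v)+z, \tag{2.9}$$

and $z\mapsto\hat g(\chi(v,z))$ has Lipschitz constant $L$. The same $N,\rho,L$ serve for all initial states near $\xi$.

*Proof:* The set $\{Dg(\bar v,w)\mid w\in\mathcal G\}$ is convex and contains $0$. Hence there are a basis $e_1,\dots,e_d$ of $E$ and controls $w_j^\pm$ with $Dg(\bar v,w_j^\pm)=\pm e_j$. Identify $E$ with $\mathbb R^d$ by this basis. For small $b\in\mathbb R^d$, with positive and negative parts $b^\pm$, put

$$v^b\triangleq v+\sum_j[b_j^+(w_j^+-v)+b_j^-(w_j^--v)].$$

The map $b\mapsto\pi(g(v^b)-g(v))-b$ is continuous, vanishes at $0$, and is $C^1$ on each orthant. By Proposition 1 it has Lipschitz constant $1/2$ on a fixed cube about $0$, for all $v$ near $\bar v$ and all initial states near $\xi$. For small $z$ the contraction principle gives a solution $b(v,z)$ of $\pi(g(v^b)-g(v))=z$. It is continuous, uniformly Lipschitz in $z$, and zero at $z=0$. Take $\chi(v,z)=v^{b(v,z)}$. ¤

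## III. EXACTNESS IN THE ABSENCE OF DEGENERATE OPTIMAL CONTROLS

In this section $\xi$ is fixed and arbitrary, and $M$ is a constant greater than $\max_{\mathcal G}g^0$. We call a target $y\in R$ *good* if

(i) $V$ is finite near $y$ and differentiable at $y$;

(ii) the penalty is exact at $y$;

(iii) $(1,-\nabla V(y))$ is a multiplier of every optimal control.

We need two results on real functions.

* A function $\mathbb R^m\to\mathbb R$ that is monotone with respect to a convex cone with nonempty interior is measurable and is differentiable almost everywhere [17]. (A linear change of variables reduces this to the case of the orthant.)
* For any function $\mathbb R\to\mathbb R$, the points at which a one-sided derivative exists and is infinite form a null set [18, Ch. IX, §4].

**Proposition 2:** Almost every $y\in R$ for which no optimal control is singular is good.

*Proof:* Cover the nonsingular controls by countably many open sets $N_k$ as in Lemma 1, with data $\Gamma_k,\sigma_k,\rho_k$. We may suppose that $g(N_k)$ lies in an open ball $B_k$ of diameter $\rho_k$. Define the bounded functions

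$$\phi_k(y)\triangleq\min\Big\{M,\ \inf\{g^0(v)+\sigma_k(y-g(v))\mid v\in N_k,\ y-g(v)\in\Gamma_k\}\Big\}. \tag{3.1}$$

Since $\Gamma_k$ is a convex cone on which $\sigma_k\ge0$, we have $\phi_k(y+z)\le\phi_k(y)+\sigma_k(z)$ for $z\in\Gamma_k$. Thus $\phi_k-\sigma_k$ is monotone, and $\phi_k$ is differentiable almost everywhere. From (3.1) and Lemma 1,

$$\phi_k(g(v))\le g^0(v)\quad\text{if }v\in N_k, \tag{3.2}$$

$$V(y)\le\phi_k(y)\quad\text{if }y\in B_k\text{ and }\phi_k(y)<M. \tag{3.3}$$

Two functions that are differentiable at a density point of the set where they agree have the same gradient there. Hence, outside a null set, every $\phi_k$ is differentiable, and $\phi_j(y)=\phi_k(y)$ implies $\nabla\phi_j(y)=\nabla\phi_k(y)$.

Let $y\in R$ lie outside this null set and have no singular optimal control. Its compact set of optimal controls is covered by finitely many $N_k$, $k\in J$, each containing an optimal control. By (3.2) and (3.3), $\phi_k(y)=V(y)$ for $k\in J$. Since $\phi_k$ is continuous at $y$, (3.3) gives $V\le\phi_k$ near $y$. In particular $V$ is finite near $y$ and upper semicontinuous at $y$.

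It follows that, as $y'\to y$, every accumulation point of optimal controls for $y'$ is optimal for $y$. For $y'$ near $y$, the optimal controls therefore lie in $\bigcup_{k\in J}N_k$, and (3.2) yields

$$V(y')=\min_{k\in J}\phi_k(y'). \tag{3.4}$$

These functions have the same value and gradient at $y$, which proves (i).

By (i), and because $V$ is bounded below, there is a $c_*$ with $V(y')\ge V(y)-c_*|y'-y|$ for all $y'$. Thus

$$g^0(v)+c_*\gamma(v)\ge V(y)\quad\text{for all }v\in\mathcal G, \tag{3.5}$$

and P and $P_c$ have the same solutions for $c>c_*$. Finally, $g^0-V\circ g$ is nonnegative on $\mathcal G$ and vanishes at each optimal control. Differentiating along segments gives (iii). ¤

**Proposition 3:** For almost every $y\in R$, every optimal control $v$ for which $K(v)$ is a hyperplane has a normal multiplier.

*Proof:* Suppose that $v$ is optimal for $y$, that $K(v)$ is a hyperplane $E$, and that $v$ has no normal multiplier. We claim that some $w$ satisfies

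$$Dg(v,w)=0,\qquad Dg^0(v,w)<0. \tag{3.6}$$

Otherwise the function

$$z\mapsto\inf\{\alpha Dg^0(v,w)\mid\alpha\ge0,\ w\in\mathcal G,\ \alpha Dg(v,w)=z\}$$

vanishes at $0$, and is therefore finite and sublinear on the subspace $E$. It then majorizes a linear function $-\langle\psi,\cdot\rangle$, and $(1,\psi)$ is a multiplier. This proves the claim.

Choose a coordinate vector $e\notin E$, and apply Lemma 2 with $\pi$ the projection along $e$. For small $s\ge0$ put

$$v_s\triangleq v+s(w-v),\qquad v'_s\triangleq\chi\big(v_s,\pi(y-g(v_s))\big).$$

By (3.6), $g(v_s)-y=o(s)$, so $\hat g(v_s')-\hat g(v_s)=o(s)$. Hence, on some interval $[0,s_0]$,

$$g(v'_s)=y+\beta(s)e,\qquad g^0(v'_s)\le V(y)-\kappa s, \tag{3.7}$$

where $\kappa>0$, $\beta$ is continuous, and $\beta(s)=o(s)$.

Since $v$ is optimal, $\beta$ has no zero in $(0,s_0]$. Replacing $e$ by $-e$ if necessary, we take it to be positive there. Every small $t>0$ is then of the form $\beta(s)$, and $s\to0$ as $t\to0$. With $\bar V\triangleq\min\{V,M\}$, (3.7) gives

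$$\lim_{t\downarrow0}\frac{\bar V(y+te)-\bar V(y)}{t}=-\infty. \tag{3.8}$$

For each of the $2m$ possible vectors $e$, the set of $y$ satisfying (3.8) is Borel, because lower semicontinuity allows the upper limit to be taken over rational $t$. It meets each line parallel to $e$ in a null set, and so is null by Fubini's theorem. ¤

Suppose that $v$ is singular, with $K(v)\subset\psi^\perp$ and $\psi\ne0$. Then $(0,\psi)$ and $(0,-\psi)$ are multipliers. If every abnormal multiplier is proportional to these, the bipolar theorem shows that the convex set $K(v)$ is dense in $\psi^\perp$, and hence equal to it. Thus a singular control that is not degenerate has a hyperplane for its cone and has no normal multiplier. Propositions 2 and 3 now give our first main result.

**Theorem 1:** Under Assumptions 1–3, for every $\xi$ and almost every $y\in R$, either $y$ is good or some optimal control is degenerate. ¤

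**Corollary 1:** For every $\xi$ and almost every $y$, each local solution of P in $\mathcal G$ that is not degenerate has a normal multiplier and is a local solution of $P_c$ for all large $c$.

*Proof:* Choose countably many closed convex sets $\mathcal G_k\subset\mathcal G$ that include a neighborhood base at every point. Propositions 2 and 3 hold for each $\mathcal G_k$, since only compactness, convexity and Proposition 1 were used. Discard all the corresponding null sets.

A local solution $v$ is a solution over some neighborhood $\mathcal G_k$ of $v$, and its cone and multipliers relative to $\mathcal G_k$ are unchanged. If $v$ is not degenerate, Proposition 3 shows that it is nonsingular. We may then choose $\mathcal G_k$ to consist of nonsingular controls. They are nonsingular relative to $\mathcal G_k$ as well, because the affine hull of $\mathcal G_k$ contains $\mathcal G$. Now apply Proposition 2. ¤

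Theorem 1 can often be applied by inspection. Consider a mechanical system $\dot x_1=x_2$, $\dot x_2=a(x,t)+B(x,t)u$, with $B$ and $h_x$ onto. The adjoint of a vector $\psi$ orthogonal to $K(v)$ has $p_2\equiv0$ by (2.6), and then $p_1\equiv0$ by (2.5), so that $\psi=0$. No control is singular, and almost every feasible target is good.

The same two lemmas describe the boundary of $R$. By a *Lipschitz hypersurface* we mean the graph of a Lipschitz function of $m-1$ variables in suitable linear coordinates.

**Proposition 4:** Let $Y\subset\mathbb R^m$ be compact. Suppose that, whenever $g(v)\in Y$, either $v$ is nonsingular or $K(v)$ is a hyperplane. Then $\partial R\cap Y$ lies in finitely many Lipschitz hypersurfaces.

*Proof:* By compactness it suffices to find, for each $\bar v\in g^{-1}(Y)$, a neighborhood $N$ such that $\partial R\cap g(N)$ lies in at most two such hypersurfaces.

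If $\bar v$ is nonsingular, take $N$ as in Lemma 1, with $g(N)$ of diameter less than $\rho$. If $y,y'\in g(N)$ and $y'-y\in\operatorname{int}\Gamma$, then $y'\in\operatorname{int}R$. Thus no two points of $\partial R\cap g(N)$ differ by an element of $\operatorname{int}\Gamma$, and this set lies in a Lipschitz graph.

If $K(\bar v)$ is a hyperplane $E$, apply Lemma 2 with $\pi$ the projection along some $e\notin E$. Take $N$ convex, with $\pi g(N)$ contained in an open ball $B\subset E$ of diameter $\rho$. For $v\in N$ and $z\in B$ write

$$g\big(\chi(v,z-\pi g(v))\big)=z+\beta_v(z)e.$$

The functions $\beta_v$ are uniformly bounded and uniformly Lipschitz, so $\beta^-\triangleq\inf_v\beta_v$ and $\beta^+\triangleq\sup_v\beta_v$ are Lipschitz. Since $N$ is connected, $\{\beta_v(z)\mid v\in N\}$ is an interval. The open region between the graphs of $\beta^-$ and $\beta^+$ therefore lies in $R$. As $g(v)$ is on the graph of $\beta_v$, it is either interior to $R$ or on the graph of $\beta^-$ or $\beta^+$. ¤

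Theorem 1 does not say that optimal controls are regular for almost every target, and in general they are not. The following example uses the binary mechanism of [3], [4].

Let $F$ be smooth, with $F=0$ on $(-\infty,-1]$ and $F=1$ on $[1,\infty)$. Let $\omega$ be smooth, supported in $[0,1]$, with integral one. Put $t_k=k/(k+1)$ and $\rho_k=1/(10(k+1)^2)$, and consider the $C^\infty$ system

$$\dot x_1=u_1,\qquad\dot x_2=u_2+\sum_{k\ge1}\frac{2^{-k}}{\rho_k}\,\omega\Big(\frac{t-t_k}{\rho_k}\Big)F\Big(\frac{x_1}{\rho_k}\Big). \tag{3.9}$$

Take $\xi=0$, $T=1$, $\Omega=[-1,1]\times[0,1]$, $g=x_2(1)$ and $g^0=\int u_2\,dt$. No control is singular, since $u_2$ acts directly on $g$. With $u_2=0$ we can hold $x_1=\pm2\rho_k$ on $[t_k,t_k+\rho_k]$, choosing the signs freely. These controls are optimal and reach every $y\in[0,1]$, yet each has $K=[0,\infty)$.

## IV. GENERIC CONTROL-AFFINE SYSTEMS

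From now on

$$f(x,u)=f_0(x)+\sum_{i=1}^qu_if_i(x),\qquad f_i\in C^\infty(\mathbb R^n,\mathbb R^n),\quad q\ge1. \tag{4.1}$$

The following property involves only the vector fields.

**Property S:** There is no nonconstant trajectory $x$, with bounded measurable control $u$ in $\mathbb R^q$, along which the equation $\dot p=-f_x(x,u)^Tp$ has linearly independent solutions $p_1,p_2$ satisfying, almost everywhere,

$$\langle p_1,f_i(x)\rangle=0\quad(i=1,\dots,q),\qquad\langle p_2,f(x,u)\rangle=\text{constant}. \tag{4.2}$$

¤

To differentiate (4.2) repeatedly we need a smooth control. This is supplied by the next lemma, proved in the Appendix. A smooth function is *flat* at a point if it vanishes there with all its derivatives.

**Lemma 3:** Let $F(z,u)$ and $a(z,u)$ be smooth vector functions, affine in $u$. Suppose that a solution of $\dot z=F(z,u)$, with $u$ bounded and measurable, satisfies $a(z(t),u(t))=0$ for $t$ in a set $I$ of positive measure. Then there exist $t_0\in I$ and a smooth solution $(\tilde z(s),\tilde u(s))$, equal to $(z(t_0),u(t_0))$ at $s=0$, such that $a(\tilde z,\tilde u)$ is flat at $s=0$. ¤

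**Theorem 2:** For all $n,q\ge1$, the tuples $(f_0,\dots,f_q)$ with Property S contain a set that is open and dense in the Whitney $C^\infty$ topology.

*Proof:* Put $k\triangleq3n+q$. We show that if Property S fails, then the $k$-jet of the tuple at some point lies in a fixed semialgebraic set of codimension greater than $n$.

(a) Suppose that (4.2) has a solution as described. Apply Lemma 3 with $z=(x,p_1,p_2)$, taking for $I$ the times at which (4.2) holds and $f(x,u)\neq0$. We obtain a smooth solution, again denoted $(x,p_1,p_2,u)$. Write $x_0=x(0)$ and $u^0=u(0)$. Then $f(x_0,u^0)\ne0$, the vectors $p_1(0),p_2(0)$ are independent, and the functions

$$\langle p_1,f_i(x)\rangle,\qquad i=1,\dots,q, \tag{4.3}$$

are flat at $0$. So is

$$\frac d{ds}\langle p_2,f(x,u)\rangle=\sum_i\dot u_i\langle p_2,f_i(x)\rangle.$$

There are two cases.

*Case 1:* $\dot u=O(s^k)$. Replacing $u$ by the constant $u^0$ does not change the Taylor coefficients of (4.3) up to order $k$. Their vanishing gives $q(k+1)$ equations in the $k$-jet at $x_0$ and the $n+q$ parameters $(p_1(0),u^0)$.

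*Case 2:* $\dot u=s^jw(s)$, with $0\le j<k$ and $w(0)\ne0$. Then

$$\sum_iw_i\langle p_2,f_i(x)\rangle \tag{4.4}$$

is also flat. Replacing $w$ by its Taylor polynomial of degree $k$ does not change the coefficients of (4.3) and (4.4) up to order $k$. Their vanishing gives $(q+1)(k+1)$ equations in the $k$-jet and the $2n+q+q(k+1)$ parameters $(p_1(0),p_2(0),u^0,w)$.

In each case the equations are polynomial and do not involve $x_0$ itself. They outnumber the parameters by at least $k+1-2n-q=n+1$.

(b) We show that the equations have independent differentials on the open set where $f(x_0,u^0)\ne0$ and $p_1(0)\ne0$, and where in Case 2 also $w(0)\neq0$ and $p_1(0),p_2(0)$ are independent.

Choose an affine function $\mu$ with $\mu(x(s))=s+O(s^2)$. Given $0\le l\le k$ and $b_1,\dots,b_q\in\mathbb R^n$, keep the parameters fixed and vary the fields in the direction

$$\delta f_i=\mu^lb_i\quad(i\ge1),\qquad\delta f_0=-\mu^l\sum_iu_i^0b_i. \tag{4.5}$$

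Then $\delta f(x,u(s))=\mu(x)^l\sum_i(u_i(s)-u_i^0)b_i$. Along the trajectory this is $O(s^{l+1})$, and its derivative in $x$ is $O(s^l)$. Hence the first variations of $x,p_1,p_2$ are all $O(s^{l+1})$.

Consequently the coefficients of (4.3) and (4.4) of order less than $l$ have zero variation, while those of order $l$ have variation

$$\Big(\langle p_1(0),b_1\rangle,\ \dots,\ \langle p_1(0),b_q\rangle,\ \sum_iw_i(0)\langle p_2(0),b_i\rangle\Big). \tag{4.6}$$

In Case 1 the last entry is omitted. In either case the vector (4.6) can be given any value by choice of the $b_i$. The differential is thus block triangular with surjective diagonal blocks, and is onto.

(c) In Case 1, and for each $j$ in Case 2, the solution set in this open set is a semialgebraic manifold whose codimension is the number of equations. Projection and closure preserve semialgebraic sets and do not increase their dimension [20]. Hence the closure $\Sigma$ of the union of the projections on the space of $k$-jets has codimension at least $n+1$, and is a finite union of manifolds.

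By Thom's transversality theorem [21], the tuples whose jet extension is transverse to these manifolds are dense. Since the codimension exceeds $n$, transversality means that the jet never lies in $\Sigma$. This condition is open because $\Sigma$ is closed, and by (a) it implies Property S. ¤

Linear growth is an open condition in the Whitney topology. Property S therefore also holds on an open dense subset of the systems (4.1) satisfying Assumption 2.

**Lemma 4:** Suppose that Property S holds and that $h_x$ has rank $m$ everywhere. Let $v$ be singular, with nonconstant trajectory. Then $K(v)$ is a hyperplane. If, further, $\ell=0$ and $\nabla h^0,\nabla h^1,\dots,\nabla h^m$ are everywhere independent, then $v$ is not degenerate.

*Proof:* Let $u$ be the mean of $v$. Take $\psi_1\ne0$ orthogonal to $K(v)$, and let $p_1$ be the adjoint of $(0,\psi_1)$. By (2.6) and Assumption 3, $\langle p_1,f_i(x)\rangle\equiv0$ for $i\ge1$.

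Suppose that $(\lambda,\psi_2)$ is a multiplier independent of $(0,\psi_1)$, and that either $\lambda=0$ or the further hypotheses hold. Its adjoint $p_2$ solves $\dot p=-f_x^Tp$ and is independent of $p_1$. The control $u(t)$ minimizes $\langle p_2,f(x,\cdot)\rangle$ over $\Omega$, and the minimized Hamiltonian of an autonomous system is constant [19]. This contradicts Property S. Both assertions follow, the first by the remark preceding Theorem 1. ¤

Let $\tau(y)$ be the least time in which $\xi$ can be steered to $y\in\mathbb R^n$ with controls in $\Omega$. We call $\xi$ a *rest point* if $f(\xi,u)=0$ for some $u\in\Omega$.

**Theorem 3:** Let Assumptions 1–3 and Property S hold, and let $\xi$ and $T$ be arbitrary.

(i) Suppose that $h_x$ has rank $m$ everywhere, as when $h(x)=x$. Then each compact subset of $\partial R\setminus\{h(\xi)\}$ lies in finitely many Lipschitz hypersurfaces. If $\xi$ is not a rest point, so does the whole of $\partial R$, and $R$ has finite perimeter.

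(ii) Suppose that $\ell=0$ and that $\nabla h^0,\dots,\nabla h^m$ are everywhere independent. Then almost every $y\in R$ is good. Moreover, for almost every $y$, every local solution of P in $\mathcal G$ has a normal multiplier and is a local solution of $P_c$ for large $c$.

(iii) For almost every $y$ with $\tau(y)<\infty$, the function $\tau$ is finite near $y$ and differentiable at $y$.

*Proof:* A constant trajectory has target $h(\xi)$, and exists only if $\xi$ is a rest point. Thus (i) follows from Lemma 4 and Proposition 4, and (ii) from Lemma 4, Theorem 1 and Corollary 1.

For (iii), fix a positive integer $r$ and consider, on $[0,1]$, the problem

$$\dot x=\sum_{i=0}^qw_if_i(x),\qquad w(t)\in\{\alpha(1,u)\mid0\le\alpha\le r,\ u\in\Omega\}, \tag{4.7}$$

with $\ell=w_0$, $h^0=0$ and $h(x)=x$. It satisfies Assumptions 1–3. By the change of time $s=\int w_0\,dt$, its value is $\tau(y)$ if $\tau(y)\le r$, and $+\infty$ otherwise. By Theorem 1 it suffices to show that no control reaching a point $y\ne\xi$ is degenerate. Since the data are affine in $w$, we need only consider ordinary controls.

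A degenerate control has an adjoint $p_1\ne0$ annihilating $f_0,\dots,f_q$, and a second, independent multiplier $(\lambda,\psi_2)$ with adjoint $p_2$. If $p_2$ were proportional to $p_1$, we would have $\lambda>0$ and $H=\lambda w_0$. This would force $w=0$ and $y=\xi$. Hence $p_1,p_2$ are independent.

After the change of time we have a nonconstant trajectory of (4.1), with adjoints $p_1,p_2$, whose control minimizes $\langle p_2,f(x,\cdot)\rangle$ over $\Omega$. As in Lemma 4, this contradicts Property S. ¤

## V. STRONGLY CONVEX COSTS

For strongly convex costs we can recover the constraint qualification itself. We retain (4.1), allow $\xi$ to vary, and write $V(\xi,y)$.

**Assumption C:** The function $\ell$ does not depend on $t$, and $\ell,h^0,h$ are $C^2$. The matrix $\ell_{uu}$ is everywhere positive definite, and $h_x$ has rank $m$ everywhere. ¤

We use the following consequence of Rademacher's theorem and the area formula [22]. A locally Lipschitz map between manifolds of equal dimension carries null sets to null sets. It also carries the set where its derivative is singular or does not exist to a null set.

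With $\lambda=1$, the Hamiltonian has a unique minimizer $U(x,p)$ in $\Omega$, and $U$ is locally Lipschitz by strong convexity. A control with multiplier $(1,\psi)$ is therefore the ordinary control $U(x(t),p(t))$, where

$$\dot x=f(x,U(x,p)),\qquad\dot p=-\nabla_xH(x,p,1,U(x,p)). \tag{5.1}$$

This equation has a locally Lipschitz right-hand side, and by (2.5) its solution is determined by $\zeta\triangleq(x(T),\psi)\in\mathbb R^{n+m}$. On the open set of $\zeta$ for which the solution exists on $[0,T]$, let $u_\zeta$ be the corresponding control and put

$$\Theta(\zeta)\triangleq\big(x(0),h(x(T))\big)\in\mathbb R^{n+m}. \tag{5.2}$$

Both $\Theta$ and $\zeta\mapsto u_\zeta\in L_\infty$ are locally Lipschitz. The next lemma is a constrained version of the familiar application of Sard's theorem to the exponential map (see [23]).

**Lemma 5:** Under Assumption C there is a null set $Z_0\subset\mathbb R^{n+m}$ such that, for $(\xi,y)\notin Z_0$, every feasible control with a normal multiplier is regular.

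*Proof:* Let $Z_0$ be the image under $\Theta$ of the set where $\Theta$ has no invertible derivative. Suppose that $\Theta$ is differentiable at $\zeta$, and that $u_\zeta$ has an abnormal multiplier $(0,\psi_1)$ with adjoint $p_1$. Write $\Theta(\zeta)=(\xi,y)$ and $\Theta(\zeta')=(\xi',y')$. Since $g$ is Fréchet differentiable on $\mathbb R^n\times L_\infty$ and $f$ is affine in $u$,

$$\langle\psi_1,y'-y\rangle-\langle p_1(0),\xi'-\xi\rangle=\langle\psi_1,Dg(u_\zeta,u_{\zeta'})\rangle+o(|\zeta'-\zeta|). \tag{5.3}$$

The first term on the right is nonnegative. Hence the linear form $(-p_1(0),\psi_1)^TD\Theta(\zeta)$ is nonnegative, and so is zero. Thus $D\Theta(\zeta)$ is singular and $(\xi,y)\in Z_0$. ¤

**Theorem 4:** Let Assumptions 1–3 and C and Property S hold. Then the set $Z$ of pairs $(\xi,y)$ for which some optimal control is not regular is closed and null. At each feasible pair outside $Z$, the function $V$ is locally Lipschitz and the penalty is exact. For almost every feasible pair the optimal control is unique.

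*Proof:* The infeasible pairs form an open set. Let $(\xi,y)\notin Z$ be feasible. Lemma 2, with $E=\mathbb R^m$, shows that $V$ is finite near $(\xi,y)$ and upper semicontinuous there. Optimal controls for neighboring pairs therefore accumulate only at optimal controls for $(\xi,y)$. Since regularity is an open condition, $Z$ is closed.

Cover the optimal controls for $(\xi,y)$ by finitely many of the neighborhoods in Lemma 2. An optimal control for a nearby pair $(\xi',y')$ can then be corrected to a feasible control for another nearby pair $(\xi'',y'')$, at an extra cost of at most a constant times $|\xi'-\xi''|+|y'-y''|$. So $V$ is locally Lipschitz. This gives (3.5), and hence exactness.

To show that $Z$ is null, fix $\xi$. Let $y\ne h(\xi)$ be feasible, lie outside the null sets of Propositions 2 and 3, and satisfy $(\xi,y)\notin Z_0$. A singular optimal control would have a hyperplane for its cone by Lemma 4, and a normal multiplier by Proposition 3. By Lemma 5 it would be regular, which is absurd. Proposition 2 therefore applies, so every optimal control has a normal multiplier and, by Lemma 5, is regular. Thus $Z\setminus Z_0$ has null sections, and $Z$ is null by Fubini's theorem.

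Finally, $V$ is differentiable at almost every feasible pair, by Rademacher's theorem. At such a pair, differentiate the nonnegative function $g^0-V(\xi,g)$, in the control and in $\xi$, at an optimal control. We find that $(1,-\nabla_yV)$ is a multiplier and that its adjoint has $p(0)=\nabla_\xi V$. These initial values determine the solution of (5.1), and hence the control. ¤

We can now return to the algorithm of [1], with the integral cost carried as an extra state. Its test function is

$$t_c(u)=\min_{w\in G}\Big\{\frac1c\langle\nabla g^0(u),w-u\rangle_2+|g(u)-y+Dg(u,w)|\Big\}-\gamma(u)+\frac{\gamma(u)}c, \tag{5.4}$$

where $\nabla g^0$ is the $L_2$ gradient. Algorithm 1 of [1] increases $c$ when $t_c(u_i)>0$. Otherwise it stops or reduces $g^0+c\gamma$.

**Corollary 2:** Under the hypotheses of Theorem 4, let $(\xi,y)\notin Z$ be feasible. There exist $\bar c,\delta>0$ such that Algorithm 1 of [1] never increases $c$ if it starts with $c\ge\bar c$ and $g^0(u_0)+c\gamma(u_0)\le V(\xi,y)+\delta$.

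*Proof:* The optimal controls are regular and form a compact set. Hence there are $\rho\ge\delta>0$ such that $\{Dg(u,w)\mid w\in G\}$ contains the ball of radius $\rho$ about $0$ whenever $g^0(u)\le V+\delta$ and $\gamma(u)\le\delta$. By (3.5), both inequalities hold if $c\ge c_*+1$ and $g^0(u)+c\gamma(u)\le V+\delta$.

Let $L$ bound $|\langle\nabla g^0(u),w-u\rangle_2|$ on $G\times G$. If $\gamma(u)=0$, the choice $w=u$ gives $t_c(u)\le0$. Otherwise choose $w'$ with $Dg(u,w')=-\rho(g(u)-y)/\gamma(u)$, and put $w=u+(\gamma(u)/\rho)(w'-u)$ in (5.4). This gives

$$t_c(u)\le\gamma(u)\big[(1+L/\rho)/c-1\big].$$

The result follows by induction on $i$, with $\bar c=\max\{c_*+1,\ 1+L/\rho\}$. ¤

For fixed endpoints and simple bounds, the solution has a finite structure as well.

**Theorem 5:** In addition to the hypotheses of Theorem 4, suppose that $h(x)=x$, $h^0=0$, $\Omega=[-1,1]^q$, $\ell$ is $C^\infty$, and $f_1,\dots,f_q$ are everywhere linearly independent. Then each feasible pair $(\xi,y)$ outside a closed null set has a neighborhood on which $V$ is $C^\infty$ and the optimal control is unique, continuous, and composed of finitely many smooth arcs.

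*Proof:* (a) Call an index $i$ *critical* at $(x,p)$ if $|U_i|=1$ and $\partial H/\partial u_i=0$ at $u=U(x,p)$. At a given point, let $J$ be the set of all $i$ with $\partial H/\partial u_i=0$. The components of $U$ outside $J$ stay at their bounds nearby. Holding them fixed, solve $\partial H/\partial u_i=0$, $i\in J$, for a smooth local function $\tilde U(x,p)$. The map $(\tilde U_i)_{i\in J}$ is a submersion, because $\ell_{uu}$ is positive definite and the $f_i$ are independent.

If no index is critical, then $U=\tilde U$ nearby. If only $i$ is critical, say with $U_i=1$, then $U=\tilde U$ where $\tilde U_i\le1$. Where $\tilde U_i\ge1$, $U$ is the smooth function obtained by also holding $u_i=1$. The points with exactly one critical index thus form a smooth hypersurface $S_1$, on each side of which (5.1) agrees locally with a smooth equation. The set $S_2$ of points with two or more critical indices lies in countably many submanifolds of codimension two, of the form $\{\tilde U_i=\pm1,\ \tilde U_j=\pm1\}$. The set $S_1\cup S_2$ is closed.

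(b) Let $\Phi_t$ be the flow of (5.1), and note that now $\zeta=(x(T),p(T))$. Call $\zeta$ *exceptional* if its solution on $[0,T]$ meets $S_2$, lies on $S_1$ at time $0$ or $T$, or is tangent to $S_1$ at some time.

The first two kinds are covered by countably many Lipschitz images of sets of dimension $2n-1$, and so are null. For the third, consider the locally Lipschitz map $\Xi(z,t)\triangleq\Phi_{T-t}(z)$, defined on an open subset of $S_1\times\mathbb R$. If the flow is tangent to $S_1$ at $z$, there is a smooth curve $z(s)=\Phi_s(z)+o(s)$ in $S_1$. Then $\Xi(z(s),t+s)=\Xi(z,t)+o(s)$, so $\Xi$ has no invertible derivative at $(z,t)$. The third kind is therefore null too.

If $\zeta$ is not exceptional, its solution crosses $S_1$ transversally, and hence finitely often. The crossing times, the map $\Theta$ and the cost are then smooth functions near $\zeta$, and the controls have finitely many smooth arcs.

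(c) Almost every feasible pair $(\xi,y)$ has a unique optimal control $u$ and lies outside $Z$, $Z_0$, and the image under $\Theta$ of the exceptional set. Fix such a pair. The vectors $\psi$ for which $(1,\psi)$ is a multiplier of $u$ form a nonempty convex set on which $\Theta(y,\cdot)$ is constant. Since $D\Theta$ is invertible there, $\psi$ is unique, and $\Theta$ is a smooth diffeomorphism near $\zeta=(y,\psi)$.

As $(\xi',y')\to(\xi,y)$, optimal controls converge to $u$. They are eventually regular, and so have multipliers $(1,\psi')$. After normalization to unit length these accumulate only at multipliers of $u$, all of which are proportional to $(1,\psi)$. Hence $\psi'\to\psi$.

For all nearby pairs, every optimal control is therefore $u_{\zeta'}$, where $\zeta'$ is the image of $(\xi',y')$ under the local inverse of $\Theta$. This proves the conclusions near $(\xi,y)$. The pairs having such a neighborhood, together with the infeasible pairs, form an open set of full measure. ¤

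## VI. CONCLUSION

Bounds on the controls can destroy the constraint qualification on a set of targets of positive measure, as (3.9) shows. Except on a null set of targets, however, they do not destroy exactness of the penalty unless an optimal control is degenerate. A generic condition on the vector fields, independent of the control set and the horizon, disposes of this case for the terminal, minimum time and strongly convex problems treated above.

These results have three limitations. Theorem 2 concerns unrestricted perturbations of autonomous control-affine systems, so for a system of prescribed structure one must check Property S, or the absence of degenerate optimal controls, directly. For terminal costs we have not shown that the exceptional targets lie in a closed null set, or that optimal controls are regular almost everywhere. Finally, Corollary 2 is local: a descent algorithm started far from the optimum may still approach an infeasible stationary point.

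## APPENDIX

We prove Lemma 3 by constructing a smooth feedback on the smallest manifold in which the given solution spends positive time.

Among the smooth embedded submanifolds $N$ of the state space for which

$$I_N\triangleq\{t\in I\mid z(t)\in N\}$$

has positive measure, choose one of least dimension. After shrinking $N$, we may use coordinates $z=(z',z'')$ in which $N$ is given by $z''=0$.

Minimality has the following consequence.

> (∗) If $\beta$ is a smooth function on an open subset of $N$, then $\beta$ is flat at $z(t)$ for almost every $t\in I_N$ such that $\beta(z(t))=0$.

Indeed, for each multi-index $\alpha$ the set $\{\partial^\alpha\beta=0,\ d\,\partial^\alpha\beta\ne0\}$ is empty or is a submanifold of smaller dimension. It therefore contains $z(t)$ only for a null set of $t\in I$. Outside the union of these null sets, the vanishing of $\beta$ at $z(t)$ implies, by induction, the vanishing of all its derivatives.

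Write $F=(F',F'')$ in the same coordinates. Since $z''=0$ on $I_N$, we have $\dot z''=0$ almost everywhere on $I_N$. For almost every $t\in I_N$, the pair $(z'(t),u(t))$ thus satisfies

$$F''(z',0,u)=0,\qquad a(z',0,u)=0. \tag{A1}$$

These equations have the form $b(z')+B(z')u=0$.

Choose a subset $I'\subset I_N$ of positive measure on which (A1) holds, $B(z'(t))$ has constant rank $\nu$, and one fixed minor of order $\nu$ is nonzero. (If $\nu=0$, no minor is needed and no equations are solved in the next step.) Where that minor is nonzero, solve the corresponding $\nu$ equations for the corresponding components of $u$. This expresses $u$ as a smooth function $\kappa(z',\eta)$ of $z'$ and the remaining components $\eta$. The other equations in (A1) become

$$r(z')+Q(z')\eta=0, \tag{A2}$$

where $Q$ is the Schur complement of the chosen minor.

For $t\in I'$ the rank condition gives $Q(z'(t))=0$, and then (A2) gives $r(z'(t))=0$. By (∗) we can choose $t_0\in I'$ such that $r$ and $Q$ are flat at $z'(t_0)$.

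Let $\eta_0$ consist of the remaining components of $u(t_0)$, and define

$$\frac{d\bar z'}{ds}=F'\big(\bar z',0,\kappa(\bar z',\eta_0)\big),\qquad\bar z'(0)=z'(t_0),\qquad\tilde u(s)\triangleq\kappa(\bar z'(s),\eta_0). \tag{A3}$$

Then $\tilde u$ is smooth and $\tilde u(0)=u(t_0)$. Along $(\bar z',\tilde u)$, each left-hand side in (A1) is flat at $s=0$. The curve $(\bar z',0)$ therefore satisfies both $\dot z=F(z,\tilde u)$ and $a(z,\tilde u)=0$ up to errors that are flat at $0$.

Let $\tilde z$ be the exact solution from $z(t_0)$ with control $\tilde u$. By Gronwall's inequality it differs from $(\bar z',0)$ by a flat function. Hence $a(\tilde z,\tilde u)$ is flat at $0$. ¤
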